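# Beyond Confidence Boxes: Optimal Stability Radii for Combinatorial Pure Exploration with Continuous and Separable Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial pure exploration with continuous and separable rewards (CPE-CS), a player samples $m$ arms to find the best decision in a finite class $\mathcal Y$. The known sample bound, due to Huang, Ok, Li and Chen, depends on how far the parameters can move in the $\ell_\infty$ norm before the optimum changes. We determine, up to logarithmic factors, the best symmetric norm that can take its place. At constant confidence it is $\max\{\|v\|_\infty,\ \|v\|_1/\sqrt{m\log|\mathcal Y|}\}$. The resulting algorithm needs no smoothness and saves up to a factor $m$ in samples, ignoring logarithms. We prove a matching lower bound for every class size and confidence level, and show that the saving is impossible without separability. We also attain the original $\ell_\infty$ bound with at most $m+1$ optimization calls per sample, which addresses an open question of Huang et al.

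## 1 Introduction

In a stochastic multi-armed bandit, a player learns about unknown distributions by sampling them one at a time. In pure exploration only the final answer matters, and the cost is the number of samples. Combinatorial pure exploration lets the answer be a structured decision, such as a matching or a cut. The case of rewards linear in the means (CPE-L) has been studied extensively [6, 7, 8, 11, 15].

Huang, Ok, Li and Chen [14] extended the model to rewards $\sum_i r_i(\theta_i,y_i)$ with arbitrary continuous $r_i$. Their algorithm COCI samples until one decision is optimal throughout a confidence box. It uses $O(H_\Lambda\log(H_\Lambda/\delta))$ samples, where $H_\Lambda=\sum_i\Lambda_i^{-2}$ and $\Lambda_i$ is an $\ell_\infty$ stability radius. They also prove a lower bound $\Omega(H_\Lambda+H_\Lambda m^{-1}\log\delta^{-1})$ on one family of instances.

For linear rewards, boxes can waste a factor $m$, because the errors of different arms cancel [7]. That argument fails for general continuous rewards, where the plug-in estimates of all arms may be biased in the same direction. It is therefore natural to ask whether the box is the price of non-linearity.

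We show that it is not. Take $\tilde O(\rho^{-2})$ samples per arm on average, spread randomly and very unevenly. We construct an upper confidence bound for an arbitrary separable function that never exceeds the function's value at some point within $\ell_1$ distance $\tilde O(\rho\sqrt m)$ of the truth. A box from the same budget has $\ell_1$ radius of order $\rho m$. This leads to the Shuffled and Trimmed Confidence Interval (STCI) algorithm and a new hardness measure $H_\Gamma$.

One consequence is easy to state. Suppose the optimum survives any change that moves fewer than $j$ parameters by more than $t$. For $t\le1/8$, and for $j$ from 1 up to a constant fraction of $m$, the worst-case sample complexity is
$$
\tilde\Theta\left(\frac1{t^2}\min\left\{m+\frac mj\log\frac1\delta,\ \ \frac{m^2}{j^2}\log\frac{|\mathcal Y|}{\delta}\right\}\right). \tag{1}
$$
The hard instances have $H_\Lambda\asymp m/t^2$. The upper bound of [14] is the case $j=1$, and its lower bound is the case $j\asymp\log|\mathcal Y|\asymp m$. When $j\asymp m$ and $\mathcal Y$ is small, the polynomial dependence on $m$ disappears.

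This paper contributes (a) an instance-dependent bound for all continuous separable rewards (Theorem 1), (b) lower bounds showing that its geometry is optimal and requires separability (Theorems 2 and 3), and (c) an oracle-efficient algorithm with the guarantee of COCI (Theorem 4).

**Related Work.** For linear rewards, Chen et al. [7], Cao and Krishnamurthy [6] and Katz-Samuels et al. [15] improve on confidence boxes. We take from [6] the ideas of sampling where surviving decisions disagree and of counting decisions by Hamming distance. For general answer sets, [7] matches the change-of-measure bound as $\delta\to0$, with a factor polynomial in $m$ at fixed $\delta$. Baharav et al. [2] estimate smooth functions of arm means. We know of no earlier bound of the form (1) for arbitrary continuous separable rewards.

Sampling many units coarsely and a few finely is the idea of multilevel Monte Carlo [12]. Sharp rates for nested expectations with convex or Lipschitz outer functions are the subject of [9]. Randomized sampling is also used to test or estimate a Euclidean norm in [7, 17]. Lee and Valiant [16] determine the cost of estimating the fraction of positive coins, which is closely related to the two-decision case of Theorem 2. These works treat specific functionals or assume regularity. Our guarantee is measured in parameter space, so it needs no bound on the size or slope of the rewards. Our trimming step follows Anderson's use of a confidence band to bound a mean [1]. Theorem 3 uses codes of large dual distance, as in property testing [3].

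## 2 Problem Definition

There are $m\ge2$ arms with unknown parameters $\theta^*\in[0,1]^m$. An *observation* of arm $i$ is an independent $[0,1]$-valued variable with mean $\theta_i^*$. This covers both parameters considered in [14]: for a variance, two plays $X,X'$ give the observation $(X-X')^2/2$.

A CPE-CS *problem* consists of a finite class $\mathcal Y\subseteq\mathbb R^m$ and a known reward
$$r(\theta;y)=\sum_{i=1}^m r_i(\theta_i,y_i),$$
with each $r_i(\cdot,y_i)$ continuous. An *instance* also fixes the arm distributions. We assume that $r(\theta^*;\cdot)$ has a unique maximizer $y^*$.

**Definition 1.** An algorithm is *$\delta$-correct* for a problem if on every instance it outputs $y^*$ with probability at least $1-\delta$. It *finishes within $T$* on an instance if, with probability at least $3/4$, it stops after at most $T$ observations.

Throughout, $\delta\le1/100$ and $\lambda=\ln(1/\delta)$. Let $\phi(\theta)$ be the maximizer of $r(\theta;\cdot)$ that comes first in a fixed order on $\mathcal Y$. The radii of [14] are
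$$\Lambda_i=\inf\{\|\theta-\theta^*\|_\infty:\phi_i(\theta)\ne y_i^*\}.$$
Parameters always range over $[0,1]^m$, and an empty infimum is $\infty$.

Write $D(y,z)=\{i:y_i\neq z_i\}$. By separability, $r(\theta;z)-r(\theta;y)$ depends only on the coordinates in $D(y,z)$. For each $n\geq 1$ that occurs as such a distance, put
$$V_n=\max_{y\in\mathcal Y}\big|\{z\in\mathcal Y:|D(y,z)|=n\}\big|,\qquad L_n=\lambda+\ln V_n .$$
Finally, $v_{(j)}$ is the $j$-th largest absolute value of an entry of $v$.

## 3 Solving CPE-CS

We first describe the algorithm, and then define its hardness measure and analyze it. Both use the weights
$$b_{n,j}=\min\left\{\sqrt{1+\lambda/j},\ \frac{\sqrt{nL_n}}{j}\right\},\qquad 1\le j\le n .$$
Note that $j\,b_{n,j}$ is non-decreasing in $j$.

> **Algorithm 1: STCI**
>
> 1. Set $S\leftarrow\mathcal Y$.
> 2. For phases $\ell=1,2,\dots$, while $|S|>1$:
>    - Set $\rho=2^{-\ell}\sqrt m$ and $\kappa=\ln(4m\ell)$.
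>    - Let $C$ be the set of arms on which the members of $S$ do not all agree, and let $c=|C|$.
>    - Order $C$ uniformly at random. Take $\lfloor124\kappa^2c/(\rho^2p)\rfloor$ fresh observations of the arm in position $p$.
>    - Compute $U(z,y)$ from (2) for all distinct $z,y\in S$. Remove every $z$ for which some $U(z,y)\le0$.
> 3. Return the remaining decision, or any decision if $S$ is empty.

The statistic $U(z,y)$ is an upper confidence bound on $r(\theta^*;z)-r(\theta^*;y)$. To define it, let
$$D=D(z,y),\quad n=|D|,\quad K=\lfloor\log_2n\rfloor,\quad g_i(x)=r_i(x,z_i)-r_i(x,y_i).$$
For each level $k=0,\dots,K$, set
$$t_k=\rho\, b_{n,2^k},\qquad s_k=\left\lfloor\frac{4\kappa(1+\lambda/2^k)}{t_k^2}\right\rfloor,\qquad M_k=\min\left\{c,\left\lceil\frac{15\kappa\, c\,nL_n}{4^k}\right\rceil\right\}.$$

Imagine that each arm has an infinite sequence of observations in this phase, of which the player reads a prefix. Let $I_{ik}$ consist of the points of $[0,1]$ within $t_k$ of the average of the first $s_k$ observations of arm $i$. An empty average is $1/2$. Make the intervals nested by setting $J_{i0}=I_{i0}$ and
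$$J_{ik}=\begin{cases}J_{i,k-1}\cap I_{ik}&\text{if this set is nonempty,}\\ J_{i,k-1}&\text{otherwise.}\end{cases}$$
Let $u_{ik}=\max_{x\in J_{ik}}g_i(x)$. For $k\ge1$, the decrement $d_{ik}=u_{i,k-1}-u_{ik}\ge0$ is the amount by which level $k$ lowers the optimistic value of arm $i$. We estimate the counts $N_k(w)=|\{i\in D:d_{ik}>w\}|$ by
$$\hat N_k(w)=\frac c{M_k}\,\big|\{i\in D:\ d_{ik}>w,\ i\text{ is among the first }M_k\text{ arms}\}\big|,$$
and define
$$U(z,y)=\sum_{i\in D}u_{i0}-\sum_{k=1}^K W_k,\qquad W_k=\int_0^\infty\big(\hat N_k(w)-3\cdot2^k\big)_+\,dw. \tag{2}$$
Thus $W_k$ estimates the sum of the level-$k$ decrements after the largest ones are discarded.

**Definition 2.** For $v\in\mathbb R^n$, define the gauge $[v]_n=\max_j v_{(j)}/b_{n,j}$. For $z\ne y^*$, with $D=D(z,y^*)$, let
$$\gamma(z)=\inf\big\{[(\theta-\theta^*)_D]_{|D|}:\ r(\theta;z)>r(\theta;y^*)\big\}.$$
The *trimmed stability radius* of arm $i$ and the corresponding hardness are
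$$\Gamma_i=\min_{z:\,z_i\ne y_i^*}\gamma(z),\qquad H_\Gamma=\sum_{i=1}^m\Gamma_i^{-2}.$$

The confidence level is already part of $H_\Gamma$. The next proposition relates these quantities to familiar ones.

**Proposition 1.** *For $v\in\mathbb R^n$,*
$$\max\left\{\frac{\|v\|_\infty}{\sqrt{1+\lambda}},\ \frac{\|v\|_1}{(1+\ln n)\sqrt{nL_n}}\right\}\le[v]_n\le\max\left\{\|v\|_\infty,\ \frac{\|v\|_1}{\sqrt{nL_n}}\right\}.$$
*Moreover, $\min_i\Gamma_i\ge\min_i\Lambda_i/\sqrt{1+\lambda}>0$.*

Our main result is the following.

**Theorem 1.** *On every CPE-CS instance, with probability at least $1-\delta$, STCI returns $y^*$ after*
$$O\Big((1+H_\Gamma)\,\log^3\!\big(m\log(3+H_\Gamma)\big)\Big)$$
*observations. The implied constant is absolute.*

We give the key step here and leave the remaining proofs to the appendix. Let $\xi$ be the event that the following hold in every phase.

1. For every distance $n$ and level $k$, fewer than $2^k$ arms $i\in C$ have $\theta_i^*\notin I_{ik}$. (The intervals depend on the pair only through $n$.)
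2. For every ordered pair from $S$ that contains $y^*$, every $k\ge1$ and every $w\ge0$, we have $|\hat N_k(w)-N_k(w)|\le2^k$.

**Lemma 1.** *The statistic (2) uses only observations that STCI takes, and $\Pr[\xi]\ge1-\delta$.*

**Lemma 2.** *On $\xi$, consider any phase and any ordered pair $(z,y)$ from $S$ that contains $y^*$. Put $G(\theta)=r(\theta;z)-r(\theta;y)$. Then some $\theta$ with $[(\theta-\theta^*)_D]_n\le64\rho$ satisfies*
$$G(\theta^*)\le U(z,y)\le G(\theta).$$

*Proof.* Let $\mathrm{Tr}_k(h)$ be the sum of the numbers $(d_{ik})_{i\in D}$ after the $h$ largest are deleted. Then $\mathrm{Tr}_k(h)=\int_0^\infty(N_k(w)-h)_+\,dw$, so the second part of $\xi$ gives
$$\mathrm{Tr}_k(2^{k+2})\le W_k\le \mathrm{Tr}_k(2^{k+1}). \tag{3}$$

Let $F_k$ be the set of $i\in D$ such that $\theta_i^*\notin I_{il}$ for some $l\le k$. These sets increase with $k$. The first part of $\xi$ gives $F_0=\emptyset$ and $|F_k|<2^{k+1}$. If $i\notin F_k$, then $\theta_i^*\in J_{ik}=\bigcap_{l\le k}I_{il}$.

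*First inequality.* Telescoping up to the last level $k$ with $i\notin F_k$ gives
$$g_i(\theta_i^*)\le u_{i0}-\sum_{k\ge1:\ i\notin F_k}d_{ik}.$$
Sum over $i\in D$. Since $\sum_{i\in D\setminus F_k}d_{ik}\ge\mathrm{Tr}_k(2^{k+1})\ge W_k$, we obtain $G(\theta^*)\le U(z,y)$.

*Second inequality.* For $l\ge1$, let $A_l$ consist of the $\min\{n,2^{l+2}\}$ arms of $D$ with the largest $d_{il}$. Put $E_k=F_k\cup A_1\cup\dots\cup A_k$. These sets increase, $E_0=\emptyset$, and
$$|E_k|<2^{k+1}+2^{k+3}<2^{k+4}.$$
For $i\in D$, let $k(i)$ be the last level with $i\notin E_{k(i)}$, and let $\theta_i$ maximize $g_i$ on $J_{i,k(i)}$. Outside $D$, set $\theta_i=\theta_i^*$. By (3),
$$G(\theta)=\sum_{i\in D}u_{i0}-\sum_{k=1}^K\sum_{i\in D\setminus E_k}d_{ik}\ \ge\ \sum_{i\in D}u_{i0}-\sum_{k=1}^K\mathrm{Tr}_k(2^{k+2})\ \ge\ U(z,y).$$

It remains to bound $v=(\theta-\theta^*)_D$. If $i\in D\setminus E_k$, both $\theta_i$ and $\theta_i^*$ lie in $J_{ik}\subseteq I_{ik}$, so $|v_i|\le2t_k$. Given a rank $j\le n$, take $k=\max\{0,\lfloor\log_2j\rfloor-4\}$. Then $|E_k|<j$ and $2^k\le j<32\cdot2^k$. Hence
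$$v_{(j)}\le2\rho\, b_{n,2^k}\le2\rho\,\frac j{2^k}\,b_{n,j}\le64\rho\, b_{n,j}.\qquad\blacksquare$$

The player never learns the point $\theta$, since it depends on decrements that were not observed. Its existence is enough: every decrement lost by trimming is realized by moving the corresponding arm. Nothing is lost on the reward scale, which is why no smoothness is needed.

We next show that the weights cannot be improved. For $N\ge2$, put
$$B_j=\min\left\{1+\frac\lambda j,\ \frac{m(\lambda+\ln N)}{j^2}\right\}.$$
If $|\mathcal Y|\le N$, then $b_{n,j}^2\le B_j$.

**Definition 3.** An instance is *$(j,t)$-robust* if $y^*$ is the unique optimum at every $\theta$ for which fewer than $j$ coordinates satisfy $|\theta_i-\theta_i^*|>t$.

Below, $C_0$ is a sufficiently large absolute constant.

**Theorem 2.** *Let $N\ge2$, $0<t\le1/8$, and let $1\le j\le m/C_0$ be an integer. There is a CPE-CS problem with $\mathcal Y\subseteq\{0,1\}^m$ and $|\mathcal Y|\le N$ for which the following holds. If a $\delta$-correct algorithm finishes within $T$ on all $(j,t)$-robust instances, then $T=\Omega(mB_j/t^2)$.*

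On $\mathbb R^m$, define $[v]_*=\max_jv_{(j)}/\sqrt{B_j}$. The *stability radius* in a norm or gauge is the distance from $\theta^*$ to the set where $y^*$ is not optimal. Call a norm *valid* if every problem with $|\mathcal Y|\le N$ has a $\delta$-correct algorithm that finishes within $m/R^2$ on each instance of finite stability radius $R$.

**Corollary 1.** *If $|\mathcal Y|\le N$ and $R_*$ is the stability radius in $[\cdot]_*$, then $H_\Gamma\le m/R_*^2$. Conversely, for $m\ge C_0$, every valid norm that is invariant under permutations and sign changes satisfies $\|v\|\le O(\log m)\,[v]_*$.*

A larger norm gives a stronger guarantee, so $[\cdot]_*$ is the best symmetric choice up to logarithms. Its $\ell_1$ part is due to separability.

**Theorem 3.** *Let $m\ge C_0$ and $0<t\le1/8$. There is a continuous, non-separable reward with two decisions for which the following holds. If a $\delta$-correct algorithm finishes within $T$ on all $(\lfloor m/20\rfloor,t)$-robust instances, then $T=\Omega(m/t^2)$.*

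For a separable reward with two decisions and the same robustness, STCI uses only $\tilde O(\lambda/t^2)$ observations.

### 3.1 An Efficient Algorithm for the $\ell_\infty$ Bound

Given one-dimensional maximization, STCI runs in time polynomial in $m$, $|\mathcal Y|$ and the number of observations. Huang et al. ask for an algorithm for all of CPE-CS that is efficient even when $\mathcal Y$ is exponentially large. The test inside COCI is a real obstacle: for longest paths in acyclic networks, deciding whether an edge is optimal somewhere in a box is NP-complete [5]. We show that the test can be avoided.

A *table oracle* takes numbers $w_i(a)$, one for each possible value $a$ of $y_i$, and returns the first maximizer of $\sum_iw_i(y_i)$ over $\mathcal Y$. Given the confidence box $\prod_iI_i$ of COCI, with radii $\mathrm{rad}_i$, let $\psi(y)$ be the oracle's answer for
$$w_i(a)=\max_{x\in I_i}\,[r_i(x,a)-r_i(x,y_i)].$$
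For binary decisions, this is one call to $\phi$, at the point that maximizes the entries $a=1-y_i$. For linear rewards it is the challenger of CLUCB [8]. The new step is to iterate $\psi$.

> **Algorithm 2 (one round).** Start from any $y^0\in\mathcal Y$. For $k=1,2,\dots$:
>
> - Let $y^k=\psi(y^{k-1})$. If $y^k=y^{k-1}$, output it and stop.
> - Let $R_k$ be the largest radius in $D(y^{k-1},y^k)$. If $k\ge2$ and $R_k\ge R_{k-1}$, observe an arm of that set attaining $R_k$ and end the round.

**Theorem 4.** *On every CPE-CS instance, Algorithm 2 makes at most $m+1$ oracle calls per round. With probability at least $1-\delta$, it returns $y^*$ after $O(m+H_\Lambda\log((1+H_\Lambda)/\delta))$ observations.*

Beyond binary decisions, some strengthening of $\phi$ is necessary.

**Proposition 2.** *Suppose that decisions have entries in $\{0,\pm1\}$ and that $\mathcal Y$ is accessible only through $\phi$. No $\delta$-correct algorithm making at most $2^m/10$ calls can finish within a number of observations bounded in terms of $m$, $H_\Lambda$ and $\delta$.*

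The radius $\Gamma_i$ compares each decision only with $y^*$, so $H_\Gamma$ can exceed $\lambda H_\Lambda$ on some instances. Interleaving Algorithms 1 and 2, each with error $\delta/2$, achieves the smaller of their bounds up to a constant.

## 4 Applications

### 4.1 Robust Planning

On a $(j,t)$-robust instance, any perturbation $v$ that changes the optimum has $v_{(j)}>t$. Thus $R_*\ge t/\sqrt{B_j}$, and Corollary 1 gives $H_\Gamma\le mB_j/t^2$. Theorems 1 and 2 now prove (1). STCI attains this bound without knowing $j$ or $t$.

For example, take the water resource model of [14] with $N$ candidate plans, and add penalties that rise steeply when the quality at a source misses a legal standard. Suppose the best plan stays best when one percent of the sources change arbitrarily and all others change by at most $t$. Then $\tilde O(t^{-2}\log(N/\delta))$ tests suffice. This holds however steep the penalties are and however unequal the sources are. When $m$ is large, most sources are never tested.

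### 4.2 Lipschitz and Hölder Rewards

Let $\Delta_z=r(\theta^*;y^*)-r(\theta^*;z)$ and $n_z=|D(z,y^*)|$.

**Corollary 2.** *Suppose $|r_i(x,a)-r_i(x',a)|\le|x-x'|^\beta$ for all $i,a,x,x'$, where $0<\beta\le1$.*

*(a) If $\beta=1$, then*
$$H_\Gamma\le4(1+\ln m)^2\sum_{i=1}^m\max_{z:\,z_i\ne y_i^*}\frac{n_zL_{n_z}}{\Delta_z^2}.$$

*(b) STCI, stopped at a suitable phase, finds an $\varepsilon$-optimal decision with probability $1-\delta$ using $\tilde O\big(1+(2m/\varepsilon)^{2/\beta}\log(|\mathcal Y|/\delta)\big)$ observations.*

The gain also occurs for exponentially large classes. Let the arms be the edges of the complete graph on $p$ vertices, and let $\mathcal Y$ be its cuts. Let $r(\theta;y)=\sum_ey_eg(\theta_e)$, where $g$ is any 1-Lipschitz function with $g(\frac12\pm t)=\pm t$. Set $\theta_e^*=\frac12+t$ on a planted cut and $\frac12-t$ elsewhere.

Then $\Delta_z=tn_z$. Every distance has the form $n=h(p-h)$ with $h\le p/2$, and $V_n\le p^h$. Part (a) gives $H_\Gamma=\tilde O(p\lambda/t^2)$. Any other cut can be planted by moving each parameter by at most $2t$, so $H_\Lambda=\Omega(p^2/t^2)$.

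## 5 Applying STCI to CPE-L

For linear rewards, Corollary 2(a) has the form of the refined bound of Cao and Krishnamurthy [6], up to logarithms and with their log-volume maximized over centers. So this bound does not need linearity. Algorithms designed for linear rewards also optimize the allocation across arms [7, 15], and we claim no improvement over them.

The linear case helps to place our norm. Under uniform sampling, Hoeffding's inequality shows that $O(mR_2^{-2}\log(|\mathcal Y|/\delta))$ observations identify $y^*$, where $R_2$ is the Euclidean stability radius in $\mathbb R^m$. No such bound holds for separable rewards. In Theorem 2, take $N=2$, constant $\delta$ and $j\asymp\sqrt m$. Robustness gives $m/R_2^2=O(\sqrt m/t^2)$, but $\Omega(m/t^2)$ observations are needed.

For two decisions at constant confidence, the three reward classes therefore have different geometries:

| Rewards | Norm in the bound $\tilde O(m/R^2)$ |
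|---|---|
| linear | $\Vert v\Vert_2$ |
| continuous and separable | $\max\{\Vert v\Vert_\infty,\ \Vert v\Vert_1/\sqrt m\}$ |
| continuous | $\Vert v\Vert_\infty$ |

## 6 Future Work

Our optimality results are worst-case over robust instances and over symmetric norms. They do not say that STCI is optimal on each instance, and they leave logarithmic gaps. It would be useful to know which structured classes allow the trimmed statistic to be maximized efficiently. Another question is what replaces the $\ell_1$ term when each summand of the reward depends on a bounded number of arms. That setting lies between Theorems 1 and 3.

# Appendix

## A Proofs for Section 3: Solving CPE-CS

### A.1 Proof of Proposition 1

We have $b_{n,1}\le\sqrt{1+\lambda}$ and $\sum_jb_{n,j}\le(1+\ln n)\sqrt{nL_n}$, which give the lower bound on $[v]_n$. The upper bound follows from $1/b_{n,j}\le\max\{1,j/\sqrt{nL_n}\}$ and $jv_{(j)}\le\|v\|_1$.

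Suppose $r(\theta;z)>r(\theta;y^*)$. Resetting the coordinates outside $D=D(z,y^*)$ to those of $\theta^*$ preserves this inequality. Hence $\|(\theta-\theta^*)_D\|_\infty\ge\min_i\Lambda_i$, which proves the comparison of radii. Positivity follows from continuity, finiteness of $\mathcal Y$ and uniqueness of $y^*$. ∎

### A.2 Proofs of Lemma 1 and Theorem 1

We use Bernstein's inequality [4], which also holds without replacement by [13, Theorem 4].

**Fact 1.** *If $X$ counts the marked items in a uniform sample without replacement and $\mathbb EX=\mu$, then $\Pr[|X-\mu|>x]\le2\exp(-x^2/(2\mu+2x/3))$.*

*Proof of Lemma 1.* Since $4^k\le n^2\le cn$, the quantity rounded up in $M_k$ is at least 1. So $M_k\le c$ and $M_k\le30\kappa cnL_n/4^k$. For $j=2^l$ with $l\le k$, the inequality $\lambda j\le nL_n$ gives
$$\frac{1+\lambda/j}{b_{n,j}^2}=\max\left\{1,\frac{j^2+\lambda j}{nL_n}\right\}\le1+\frac{4^k}{nL_n}\le\frac{31\kappa c}{M_k}.$$
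Thus $s_l\le\lfloor124\kappa^2c/(\rho^2M_k)\rfloor$. Each of the first $M_k$ arms therefore has enough observations for levels $0,\dots,k$. Since $M_0=c$, the statistic (2) is computable.

Now condition on the history before phase $\ell$. Fix $n$ and $k$, and put $j=2^k$. If $t_k\ge1$, then $I_{ik}=[0,1]$. Otherwise $s_kt_k^2\ge2\kappa(1+\lambda/j)$. By Hoeffding's inequality and independence across arms, the probability that at least $j$ intervals miss their parameters is at most
$$(2m)^je^{-4\kappa(j+\lambda)}\le\delta e^{-3\kappa}.$$
There are at most $m^2$ choices of $(n,k)$. So the first part of $\xi$ fails in this phase with probability at most $\delta/(64\ell^3)$.

Next condition also on the infinite observation sequences. This fixes every $d_{ik}$, while the order of $C$ remains uniform. If $M_k=c$, then $\hat N_k=N_k$. Otherwise $q=M_k/c\ge15\kappa nL_n/j^2$. Apply Fact 1 with $\mu=qN_k(w)\le qn$ and $x=qj\le qn$:
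$$\Pr\big[|\hat N_k(w)-N_k(w)|>j\big]\le2e^{-qj^2/(3n)}\le2e^{-5\kappa L_n}\le\frac{2\delta e^{-4\kappa}}{V_n}.$$
There are at most $m$ distances, and at most $2V_n$ ordered pairs containing $y^*$ at distance $n$. Each pair has at most $m$ levels, and each level has at most $m$ distinct nonempty sets $\{i:d_{ik}>w\}$. So the second part fails with probability at most $\delta/(64\ell^4)$. Summing over $\ell$ proves the lemma. ∎

*Proof of Theorem 1.* Assume $\xi$, and write $\rho_\ell,\kappa_\ell$ for the values in phase $\ell$. Lemma 2 gives $U(y^*,y)\ge r(\theta^*;y^*)-r(\theta^*;y)>0$, so $y^*$ is never removed.

If $z\ne y^*$ survives phase $\ell$, then $U(z,y^*)>0$, and Lemma 2 gives
$$\gamma(z)\le64\rho_\ell. \tag{4}$$
Hence arm $i$ belongs to $C$ in a phase $\ell\ge2$ only if $\Gamma_i\le128\rho_\ell$. In particular, there are $O(\log(m(3+H_\Gamma)))$ phases, so $\kappa_\ell=O(\log(m\log(3+H_\Gamma)))$ throughout.

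Phase $\ell$ costs at most $124\kappa_\ell^2(1+\ln m)\,|C|\,\rho_\ell^{-2}$ observations. The first phase costs $O(\log^3m)$. For each arm $i$, the sum of $\rho_\ell^{-2}$ over the later phases with $i\in C$ is $O(\Gamma_i^{-2})$. Summing over arms proves the theorem. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Let $g(x)$ be $(x-\frac12)/t$ clipped to $[-1,1]$. We use Bernoulli arms with $\theta_i^*=\frac12+2t\sigma_i$, where $\sigma_i=\pm1$. Then $g(\theta_i)=\sigma_i$ whenever $|\theta_i-\theta_i^*|\le t$.

All histories are truncated after $T$ observations. We use the chain rule for relative entropy, as in [10], and three standard inequalities:

- If $P(A)\ge\frac12$ and $Q(A)\le\epsilon$, then $\mathrm{KL}(P\|Q)\ge\frac12\ln(1/\epsilon)-\ln2$.
- Bernoulli laws with means $p,q\in[\frac14,\frac34]$ have relative entropy at most $\frac{16}3(p-q)^2$.
- $\ln\frac{1+x}{1-x}\le2.2x$ for $0\le x\le\frac12$.

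*Proof of Theorem 2.* Put $L=\lambda+\ln N$. Since
$$mB_j\le \frac{m\lambda}j+\min\left\{m,\frac{m^2L}{j^2}\right\},$$
it suffices to give one problem for each term and choose the harder one.

**First term.** Let $\mathcal Y=\{\mathbf 0,\mathbf 1\}$ and $r_i(x,a)=a\,(g(x)+1-(2j-1)/m)$. The instance with all $\sigma_i=-1$ is $(j,t)$-robust, with optimum $\mathbf 0$.

On this instance, the $j$ arms with the smallest expected counts receive at most $jT/m$ observations in expectation. Flipping their signs makes $\mathbf 1$ optimal, and the relative entropy between the two histories is at most $86t^2jT/m$. The event of outputting $\mathbf 0$ by time $T$ has probability at least $1/2$ before the flip and at most $\delta$ after it. Thus
$$86t^2jT/m\ge\lambda/2-\ln2\ge\lambda/4.$$

**Second term.** Put
$$N'=\min\{N,\lfloor e^{m/1000}\rfloor\},\qquad\delta'=\max\{\delta,e^{-m/1000}\},\qquad L'=\ln(N'/\delta').$$
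For large $C_0$, we have $N'\ge2$, $\delta'\le1/100$, and $\min\{L,m/1000\}\le L'\le m/500$.

Choose $\mathcal Y\subseteq\{0,1\}^m$ with $N'$ words at pairwise distance at least $m/4$. A greedy choice works, because a Hamming ball of radius $m/4$ covers at most an $e^{-m/8}$ fraction of the cube. Such packings are also used in [7]. Let $r_i(x,a)=a\,g(x)$ and
$$\alpha=\max\{16j/m,\ \sqrt{32L'/m}\}\le\tfrac12 .$$
Under $P_y$, draw the signs independently with $\mathbb E\sigma_i=\alpha(2y_i-1)$ and run the algorithm.

The lead of $y$ over another word is a sum of at least $m/4$ independent signs of mean $\alpha$. By Hoeffding's inequality and a union bound, all leads exceed $\alpha m/8\ge2j$ except with probability $N'e^{-\alpha^2m/32}\le\delta'$. When they do, the instance is $(j,t)$-robust with optimum $y$.

Let $A_y$ be the event of outputting $y$ by time $T$. Then $P_y(A_y)\ge1/2$ for every $y$. For a fixed $y_0$, we have $\sum_{y\ne y_0}P_{y_0}(A_y)\le2\delta'$. So some $y\neq y_0$ has $P_{y_0}(A_y)\le4e^{-L'}$. Since $L'\ge\ln200$,
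$$\mathrm{KL}(P_y\|P_{y_0})\ge L'/2-2\ln2\ge L'/5, \tag{5}$$
where the relative entropy is between the laws of the histories.

Given any history, the signs are independent under both posteriors. The two log-odds of $\sigma_i$ receive the same update, so they differ by at most $4.4\alpha$. A posterior mean is the hyperbolic tangent of half the log-odds, so the two posterior means differ by at most $2.2\alpha$. The predicted means of the next observation therefore differ by at most $4.4\alpha t$. The chain rule gives
$$\mathrm{KL}(P_y\|P_{y_0})\le104\,\alpha^2t^2T.$$
Together with (5), this yields
$$T=\Omega\left(\frac{L'}{\alpha^2t^2}\right)=\Omega\left(\frac1{t^2}\min\left\{\frac{m^2L'}{j^2},m\right\}\right)=\Omega\left(\frac1{t^2}\min\left\{\frac{m^2L}{j^2},m\right\}\right).\qquad\blacksquare$$

*Proof of Corollary 1.* Resetting coordinates outside $D$ as in A.1, and using $b_{n,j}\le\sqrt{B_j}$, gives $\gamma(z)\ge R_*$. This proves the first claim.

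For the converse, let $\nu_j$ be the norm of a vector with $j$ ones and zeros elsewhere. A sign-invariant norm is monotone in the absolute values of the coordinates. So a $(j,t)$-robust instance has stability radius at least $t\nu_j$, and the radius is finite for the problems above. Validity and Theorem 2 give $\nu_j=O(B_j^{-1/2})$ for $j\le m/C_0$. The triangle inequality and the monotonicity of $B_j$ extend this to all $j\le m$.

Splitting the sorted coordinates of $v$ into dyadic blocks now gives
$$\|v\|\le\sum_{k\le\log_2m}v_{(2^k)}\,\nu_{2^k}=O(\log m)\,[v]_*.\qquad\blacksquare$$

### A.4 Proof of Theorem 3

A Hamming ball of radius $m/10$ has at most $2^{0.47m}$ points. By the Gilbert–Varshamov bound, there is a binary linear code $W$ of dimension $\lceil m/2\rceil$ and minimum distance greater than $m/10$. Put $X_0=W^\perp$. Since $|X_0|\le2^{m/2}$, counting gives a coset $X_1$ at distance greater than $m/10$ from $X_0$.

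View both cosets as sets of sign vectors. Using the arms and the function $g$ of A.3, define
$$r(\theta;a)=-\min_{x\in X_a}\sum_i|g(\theta_i)-x_i|,\qquad a\in\{0,1\}.$$
Every instance with $\sigma\in X_a$ is $(\lfloor m/20\rfloor,t)$-robust with optimum $a$.

Let $P_a$ be the law of the truncated history when $\sigma$ is uniform on $X_a$. Let $P$ be its law when $\sigma$ is uniform on the whole cube. Under $P$, the posterior is a product measure with means $p_i$. One observation changes one $p_i$, by at most $4.4t$. Each $p_i$ is a martingale starting at zero, so $\mathbb E_P\|p\|_2^2\le20t^2T$.

Suppose $T\le c_1m/t^2$ for a sufficiently small absolute constant $c_1$. Then Cauchy–Schwarz and Markov's inequality give $\|p\|_1\le m/60$ with $P$-probability at least $0.99$.

The density of the uniform law on $X_a$, relative to the uniform law on the cube, is $1+\sum_{u\in W\setminus\{0\}}\pm\prod_{i\in u}\sigma_i$. Taking posterior expectations gives
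$$\left|\frac{dP_a}{dP}-1\right|\le\sum_{k>m/10}\frac{\|p\|_1^k}{k!}\le\sum_{k>m/10}\left(\frac{e\|p\|_1}k\right)^k .$$
When $\|p\|_1\le m/60$, this is at most $2^{1-m/10}\le0.01$. Hence
$$\mathrm{TV}(P_a,P)=\mathbb E_P\big(1-dP_a/dP\big)_+\le0.02,$$
and $\mathrm{TV}(P_0,P_1)\le0.04$. But outputting 0 by time $T$ has probability at least $0.74$ under $P_0$ and at most $0.01$ under $P_1$, a contradiction. ∎

### A.5 Proofs of Theorem 4 and Proposition 2

*Proof of Theorem 4.* As in COCI, first observe every arm once. After $T$ observations, of which $T_i$ come from arm $i$, set
$$\mathrm{rad}_i=\sqrt{\frac{\ln(4T^3/\delta)}{2T_i}},$$
and let $I_i$ consist of the points of $[0,1]$ within $\mathrm{rad}_i$ of the empirical mean. By Hoeffding's inequality and a union bound, as in [14], $\theta^*$ lies in every box with probability at least $1-\delta$. Assume this event.

Within a round, $R_k$ decreases strictly until the round ends, and it takes at most $m$ values. So there are at most $m+1$ calls.

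Let $z=\psi(y)$, and write $w(z)=\sum_iw_i(z_i)$. For $i\in D(y,z)$, let $\theta_i\in I_i$ attain the maximum defining $w_i(z_i)$. Elsewhere, set $\theta_i=\theta_i^*$. For every $z'\in\mathcal Y$,
$$r(\theta;z')-r(\theta;y)\le w(z')\le w(z)=r(\theta;z)-r(\theta;y).$$
If equality holds throughout, then $z'$ does not precede $z$. Hence $z=\phi(\theta)$.

If $z=y$, then $\theta=\theta^*$, so the output is correct. Otherwise the argument shows that $y^k$ is the value of $\phi$ at a point within $\ell_\infty$ distance $2R_k$ of $\theta^*$.

When arm $i$ is observed, $R_{k-1}\le R_k=\mathrm{rad}_i$. So both $y^{k-1}$ and $y^k$ are values of $\phi$ within distance $2\,\mathrm{rad}_i$ of $\theta^*$. They differ at $i$, so $\Lambda_i\le2\,\mathrm{rad}_i$. Consequently, at all times,
$$T\le m+2H_\Lambda\ln(4T^3/\delta).$$
This is the inequality obtained for COCI in [14], and it implies the stated bound. ∎

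*Proof of Proposition 2.* For $0<\eta\le1/4$, let
$$r_i(x,0)=0,\qquad r_i(x,\pm1)=\frac{\eta^2}{2m}-\left(x-\frac12\mp\eta\right)^2.$$
A decision $s\in\{\pm1\}^m$ has non-negative reward only in the Euclidean ball of radius $\eta/\sqrt2$ about $\frac12\mathbf 1+\eta s$. These $2^m$ balls are disjoint.

Run the algorithm with $\mathcal Y=\{\mathbf 0\}$ and fair coins, so that $H_\Lambda=0$. Suppose it finishes within $T$. By averaging, there is an $s$ such that, with probability at least $0.6$, it outputs $\mathbf 0$ by time $T$ without querying the ball of $s$. This event has the same probability when $\mathcal Y=\{\mathbf 0,s\}$.

Now change the means to $\frac12\mathbf 1+\eta s$, which makes $s$ the unique optimum. By Pinsker's inequality, the probability of the event changes by $O(\eta\sqrt T)$. Correctness forces $T=\Omega(\eta^{-2})$, and $\eta$ can be arbitrarily small. ∎

## B Proof for Section 4: Applications

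*Proof of Corollary 2.* Suppose $r(\theta;z)>r(\theta;y^*)$. Put $n=n_z$ and $v=(\theta-\theta^*)_{D(z,y^*)}$. By concavity and Proposition 1,
$$\Delta_z\le2\sum_i|v_i|^\beta\le2n\left(\frac{\|v\|_1}{n}\right)^\beta\le2n\left([v]_n(1+\ln n)\sqrt{L_n/n}\right)^\beta.$$
Taking the infimum over $\theta$ replaces $[v]_n$ by $\gamma(z)$. For $\beta=1$, this proves (a).

For (b), let $L=\ln(|\mathcal Y|/\delta)$. By (4), every decision surviving phase $\ell$ satisfies
$$\Delta_z\le2m\left(64\rho_\ell(1+\ln m)\sqrt{L/m}\right)^\beta.$$
Stop after the first phase in which the right-hand side is at most $\varepsilon$, and return any survivor. The total cost is
$$\tilde O(m/\rho_\ell^2)=\tilde O\big(1+L(2m/\varepsilon)^{2/\beta}\big).\qquad\blacksquare$$
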